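# The size of the perceptual repertoire in random environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organism that compresses its environment optimally may leave some of its possible percepts unused. We count the percepts it does use in the random environments of Marzen and DeDeo, which have $N$ equally likely states and independent costs of confusion drawn from a fixed, non-constant distribution. At any fixed distortion strictly between the minimal and the mean cost, the rate stays bounded, but the repertoire grows as $\sigma\sqrt{N\ln N}$ with an explicit constant $\sigma$. When the minimal cost $d_{\min}$ is positive and the error–computation tradeoff is $\beta=\gamma\ln N/d_{\min}$, there are two transitions. The repertoire has size $N^{1/2+o(1)}$ up to $\gamma=1/2$, size $N^{2\gamma-1/2+o(1)}$ up to $\gamma=3/4$, and size exactly $N$ beyond. For an organism poised at distortion $d_{\min}>0$, the growth exponent is set by the ratio of the two smallest penalties. Finally, at fixed $\beta$, enlarging a large environment by any fixed percentage replaces almost the whole optimal repertoire.

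---

A perceptual system can be measured in two ways. We can ask how much each percept tells the organism about the world, or we can ask how many different percepts the organism has. An animal might have a thousand names for the plants around it, and apply them so loosely that each name carries only a few bits.

Marzen and DeDeo [1] studied the first quantity. They modeled an environment by a random matrix of penalties for confusing one state with another, and found two regimes separated by the smallest penalty, $d_{\min}$. If the tolerated distortion exceeds $d_{\min}$, the information needed stays bounded as the number of states $N$ grows. Below $d_{\min}$ it grows as $\ln N$. They argued that evolution leaves organisms poised between these regimes, and later gave evidence that the information needed hardly depends on the particular matrix drawn [2].

Here we ask the second question. How many percepts does the optimal codebook use, which ones are they, and how many does a poised organism have?

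It is well known that optimal codebooks can leave symbols unused. This appears in the discreteness of optimal reproductions [3], in the slowing of algorithms when a symbol enters or leaves [4], and in the consideration sets of rational inattention [5]. For the closely related problem of maximum-likelihood mixtures, support bounds have been obtained from analyticity of the kernel [6], which a random matrix lacks. For the environments of Ref. [1], we know of no earlier estimate beyond the general fact that the number of percepts lies between the exponential of the rate and $N$.

Two results from other fields are close in spirit. Laureti, Medo and Zhang [7] derived an approximate threshold rule for Kelly portfolios, and from it a square-root law for the number of assets held when mean returns are uniformly distributed. Bizeul and Najim [8] showed that extreme values of row sums decide whether a large random linear system has a positive solution. Both mechanisms have counterparts below. In our problem the merit of each percept and the competition between percepts come from the same matrix, and most of the work lies in separating them.

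We obtain one asymptotic formula for the number of percepts, with its leading constant, and use it in the low-fidelity regime, in the high-fidelity regime and at the threshold between them. It requires no smoothness or moments of the penalty distribution. All proofs are in the Supplementary Information.

## I. Codebooks and Repertoires

Throughout, the environment has $N$ equally likely states. Perceiving state $x$ as $y$ costs $d(x,y)$, with $d(x,x)=0$. The off-diagonal costs are independent copies of a non-constant random variable $d\in[0,\infty)$ whose distribution does not depend on $N$. We write $d_{\min}$ for the bottom of its support and $\bar d\le\infty$ for its mean. Information is measured in nats. Limits of random quantities are in probability as $N\to\infty$, and "with high probability" means with probability tending to one.

A codebook $p(y|x)$ has a rate $I$, the mutual information between state and percept, and an average distortion $\langle d\rangle$. It is *optimal at distortion $D$* if it minimizes $I$ subject to $\langle d\rangle\le D$. It is *optimal at tradeoff $\beta$* if it minimizes $I+\beta\langle d\rangle$, which amounts to maximizing the fitness of Ref. [1].

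Let $q_y=N^{-1}\sum_xp(y|x)$ be the frequency of percept $y$. The *repertoire* is the set of percepts with $q_y>0$, and $K$ is its size. It should be compared with the effective number of representations of Ref. [1], $N_{\rm eff}=e^{I}$.

The penalty distribution enters through $m(\beta)=\mathbb E\,e^{-\beta d}$ and the quantities

$$
\sigma^2=\frac{m(2\beta)}{m(\beta)^2}-1,\qquad L=\frac1{m(\beta)}-1,\qquad k=\sigma\sqrt N+\frac{L^2}{\sigma\sqrt N}. \tag{1}
$$

Here $\sigma$ measures how much wrong percepts differ from one another, and $L$ measures the advantage of being exactly right. Each percept also has a score,

$$
Z_y=\frac1{\sigma\sqrt N}\sum_{x\ne y}\left(\frac{e^{-\beta d(x,y)}}{m(\beta)}-1\right), \tag{2}
$$

which records how well it stands in for other states. The scores are independent and nearly standard normal.

A heuristic suggests the answer. Expanding the cost to second order in $q$ and dropping the cross terms gives $q_y\approx(Z_y-t)_+/k$. A percept is then used when its score exceeds a threshold $t$, which is fixed by $\sum_yq_y=1$. For a standard normal $V$, put $Q(s)=\Pr(V>s)$ and $\psi(s)=\mathbb E(V-s)_+$, and define $t$ by

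$$
\psi(t)=k/N. \tag{3}
$$

Our main result is that the resulting count is correct. Fix constants $\beta_0,C_0>0$. If $d_{\min}>0$, call every $\beta\ge\beta_0$ *admissible*. If $d_{\min}=0$, call $\beta$ admissible when $\beta_0\le\beta\le C_0\ln N$.

**Result 1.** *Fix $\epsilon>0$. With high probability, simultaneously for all admissible $\beta$, the optimal codebook at tradeoff $\beta$ is unique and*

$$
\left|\frac{K}{NQ(t)}-1\right|\le\epsilon. \tag{4}
$$

*Moreover, the entropy of $q$ is at least $(1-\epsilon)\ln K$, and $K=N$ whenever $L\ge N^{3/4+\epsilon}$.*

The entropy bound shows that the growth exponent of $K$ is not inflated by rarely used percepts. When $k=o(N)$, the Gaussian tail gives $Q(t)\sim t\psi(t)$ and $t^2\sim2\ln(N/k)$, so that

$$
K\sim k\sqrt{2\ln(N/k)}. \tag{5}
$$

## II. The Low-Fidelity Repertoire

At fixed $\beta$, the first term of $k$ dominates. The same is true at a fixed distortion above $d_{\min}$.

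**Result 2.** *Fix $D$ with $d_{\min}<D<\bar d$, and let $\beta_D$ be the unique solution of $-m'(\beta)/m(\beta)=D$. Codebooks optimal at distortion $D$ satisfy*

$$
\frac{K}{\sqrt{N\ln N}}\longrightarrow\sigma(\beta_D). \tag{6}
$$

For exponential penalties of mean one, $m=1/(1+\beta)$, and

$$
K\sim\frac{1-D}{\sqrt{D(2-D)}}\sqrt{N\ln N}.
$$

At $D=1\%$, the bound of Ref. [1] keeps $N_{\rm eff}$ below about one hundred, however large the environment. The repertoire grows as $7.0\sqrt{N\ln N}$.

A low-fidelity organism therefore discards almost all of its possible percepts, yet keeps an unbounded number. Concentrating on the best-scoring percepts gains an amount of order $t/\sqrt N$. Using too few leaves some states poorly covered, at a cost of order $1/K$. The square-root law comes from the balance of these effects.

## III. The Approach to High Fidelity

Suppose now that $d_{\min}>0$. The advantage $L$ of being exactly right grows exponentially with $\beta$, and a percept becomes worth keeping for the sake of the one state it names correctly. The second term of $k$ overtakes the first when $L$ is about $N^{1/2}$, and reaches $N$ when $L$ is about $N^{3/4}$.

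**Result 3.** *Let $d_{\min}>0$, and let $\beta\ge\beta_0$ depend on $N$.*

*(a) If $\beta d_{\min}/\ln N\to\gamma\in[0,\infty)$, then*

$$
\frac{\ln K}{\ln N}\longrightarrow f(\gamma)=
\begin{cases}1/2,&\gamma\le1/2,\\ 2\gamma-1/2,&1/2\le\gamma\le3/4,\\ 1,&\gamma\ge3/4.\end{cases} \tag{7}
$$

*If $\gamma>3/4$, then $K=N$ with high probability.*

*(b) If $0<\gamma<7/8$ in (a), then $\langle d\rangle\to d_{\min}$ and $I/\ln N\to0$.*

*(c) If $NQ(k/N)\to\mu\in(0,\infty)$, then the number $N-K$ of unused percepts converges in distribution to a Poisson variable of mean $\mu$.*

Part (b) places both transitions inside the threshold region of Ref. [1]. On either side of them, the distortion is $d_{\min}+o(1)$ and $N_{\rm eff}=N^{o(1)}$. At this resolution, neither quantity distinguishes an organism with about $\sqrt N$ percepts from one with all $N$.

Part (c) locates the arrival of the last percepts. For the shifted exponential of Ref. [1], where $d$ is one plus a unit exponential, its hypothesis gives

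$$
\beta=\tfrac34\ln N-\tfrac12\ln\ln N+\tfrac34\ln\tfrac43+o(1).
$$

## IV. Poised and Changing Repertoires

Where does an organism with distortion exactly $d_{\min}$ lie on the curve (7)? Let $d_2$ be the bottom of the support of $d$ conditioned on $d>d_{\min}$. For penalties taking finitely many values, this is the second-smallest value. For continuous distributions, $d_2=d_{\min}$.

A poised organism must offset each error costing more than $d_{\min}$ by sometimes being exactly right. The excess cost is roughly $e^{-\beta(d_2-d_{\min})}$, and exact perceptions have frequency roughly $e^{\beta d_{\min}}/N$. These balance at $\gamma=d_{\min}/d_2$.

**Result 4.** *Let $d_{\min}>0$. Codebooks optimal at distortion $D=d_{\min}$ satisfy*

$$
\frac{\ln K}{\ln N}\longrightarrow f\!\left(\frac{d_{\min}}{d_2}\right). \tag{8}
$$

*If $d_2<\frac43d_{\min}$, they have $K=N$ with high probability. At any fixed $D\in(0,d_{\min})$, optimal codebooks have $K=N$ with high probability, whatever the value of $d_2$.*

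If errors cost either 1 or 2, a poised organism has $N^{1/2+o(1)}$ percepts. If they cost 2 or 3, it has $N^{5/6+o(1)}$. If they cost 4 or 5, or follow the shifted exponential, it has a percept for every state. These exponents do not depend on how common the two kinds of error are.

The evolutionary argument of Ref. [1] concerns environments that grow. We can ask how much of the repertoire survives when new states appear and the old penalties stay as they were.

**Result 5.** *Fix $\beta>0$. Enlarge the environment from $N$ to $(1+\epsilon_N)N$ states, drawing the new off-diagonal penalties independently from the same distribution. Suppose that $\epsilon_N>0$ is bounded and $\epsilon_N\ln N\to s\in[0,\infty]$. Then the fraction of the old optimal repertoire that belongs to the new one converges to*

$$
2Q\!\left(\sqrt s/2\right). \tag{9}
$$

Growth by a fraction of order $1/\ln N$ leaves $K$ asymptotically unchanged but replaces a positive fraction of the percepts. Growth by any fixed percentage replaces almost all of them, although this limit is approached slowly.

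## V. Discussion

In the low-fidelity regime, the rate is insensitive to environmental complexity while the optimal codebook is highly sensitive to it. An organism could keep its channel capacity fixed as the world grows. To remain exactly optimal, it would have to keep enlarging and replacing its set of percepts.

Selection for the exact optimum is weak, however. At fixed $\beta$, a codebook built on all $N$ percepts with equal prior weights comes within $N^{-1/2+o(1)}$ of the optimal cost (Supplementary Information, Sec. 6). Our results describe the endpoint of hill-climbing. A population that drifts, or that pays separately to maintain each percept, need not reach it.

Our proofs use the independence of the penalties. They do not cover the correlated environments of Ref. [1], tradeoffs $\beta\to0$, or $\beta\gg\ln N$ when $d_{\min}=0$.

## Appendix: Supplementary Information

We write the optimality conditions as a threshold rule plus an interaction term. We solve the threshold rule, and then show that the interaction is small for every percept by deleting one state from the environment. This last step is a form of the cavity, or leave-one-out, method [9].

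### 1. Optimality conditions

Write

$$
W_{xy}=e^{-\beta d(x,y)}/m=1+L\,\delta_{xy}+A_{xy}.
$$

The matrix $A$ has zero diagonal, and its other entries are independent with mean zero and variance $\sigma^2$. The scores are $Z=A^{\mathsf T}\mathbf 1/(\sigma\sqrt N)$. For a probability vector $q$, put $u=Wq=\mathbf 1+Lq+Aq$. Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm.

The standard variational formula [10] states that

$$
c_N(\beta):=\min_p\,(I+\beta\langle d\rangle)=-\ln m-\max_q\frac1N\sum_x\ln u_x. \tag{A1}
$$

The optimal codebooks are exactly $p(y|x)=q_yW_{xy}/u_x$ with $q$ a maximizer, and $q$ is then the vector of percept frequencies.

Call a probability vector $q$ an *equilibrium* of a vector field $F$ if it is supported on the coordinates where $F(q)$ is largest. Equivalently, $\langle F(q),q'-q\rangle\le0$ for every probability vector $q'$. Every continuous field has an equilibrium, by Brouwer's theorem applied to the projection of $q+F(q)$ onto the simplex. By concavity, the maximizers in (A1) are the equilibria of

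$$
g(q)=L/u+A^{\mathsf T}(1/u),
$$

which is the gradient of $\sum_x\ln u_x$ up to a multiple of $\mathbf 1$.

We write $X\prec Y$ if $X\le N^{o(1)}Y$, where the $o(1)$ is deterministic and uniform in $\beta$ and all indices. An event is *overwhelmingly likely* if it fails with probability $O(N^{-c})$ for every $c$, with the same uniformity.

In Secs. 2–4 we assume $\beta_0\le\beta\le C_0\ln N$, taking $C_0=3/d_{\min}$ when $d_{\min}>0$. For every $\eta>0$,

$$
e^{-\beta\eta}\Pr(d\le d_{\min}+\eta)\le e^{\beta d_{\min}}m\le1 .
$$

Also, $\sigma$ is nondecreasing in $\beta$, because $\ln m$ is convex. Hence

$$
1+L=e^{\beta d_{\min}}N^{o(1)},\qquad |A_{xy}|\prec1,\qquad 0<\sigma(\beta_0)\le\sigma\prec1. \tag{A2}
$$

### 2. A typical environment

We use Cramér's moderate deviation theorem in the following form [11]. If $X_1,\dots,X_M$ are i.i.d. with mean zero, variance one and $|X_i|\le b$, then

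$$
\Pr\Big(\sum_iX_i>s\sqrt M\Big)=Q(s)\Big[1+O\big(b(1+s^3)/\sqrt M\big)\Big]
$$

for $0\le s\le c(\sqrt M/b)^{1/3}$, with absolute constants. With the Berry–Esseen theorem for negative $s$, this gives

$$
\Pr(\pm Z_y>s)=Q(s)\big[1+O(N^{-1/3})\big]\qquad(s\le\ln N). \tag{A3}
$$

Let $G=A^{\mathsf T}A-\sigma^2N\,\mathrm{Id}$. The subscript $TT$ denotes the principal submatrix on a set $T$.

**Lemma 1.** *For each $\beta$, it is overwhelmingly likely that:*

*(a) $\|A\mathbf 1\|_\infty+\|A^{\mathsf T}\mathbf 1\|_\infty\prec\sqrt N$;*

*(b) $\|A_{TT}\|\prec\sqrt{|T|}$ and $\|G_{TT}\|\prec\sqrt{N|T|}$ for every set $T$, and in particular $\|A\|\prec\sqrt N$;*

*(c) $\#\{y:Z_y>s\}=NQ(s)[1+O(N^{-1/10})]+O(N^{1/5})$ for all real $s$.*

*Proof.* Part (a) is Hoeffding's inequality.

Part (b) is the usual net argument [12]. Fix $T$ of size $j$ and unit vectors $v,w$ supported on $T$. By Hoeffding's inequality, $|w^{\mathsf T}Av|\prec\sqrt j$ except with probability $2e^{-j\ln^2N}$. The variables $(Av)_x$ are independent and subgaussian with parameter $\prec1$, and $\mathbb E\|Av\|^2=\sigma^2(N-1)$. Bernstein's inequality for their squares gives $|v^{\mathsf T}Gv|\prec\sqrt{Nj}$, with the same exceptional probability. Take a union bound over $j$, over at most $N^j$ sets, and over $1/4$-nets of size at most $9^j$.

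For (c), the count is binomial with mean $\nu=N\Pr(Z_y>s)$. By Bernstein's inequality, it is overwhelmingly likely to deviate from $\nu$ by at most

$$
\sqrt\nu\ln N+\ln^2N=O(N^{-1/10}\nu+N^{1/5}).
$$

To make this simultaneous in $s$, generate the $Z_y$ from independent uniform variables and apply the bound at the levels $1/N,2/N,\dots,1$. Then use (A3) for $s\le\ln N$, and monotonicity for $s>\ln N$. ∎

### 3. The threshold rule

In this section and the next, assume also that $L\le N^{7/8}$. Put

$$
\kappa=\sigma^2N+L^2=\sigma\sqrt N\,k,\qquad n=\min(k,N),\qquad h(s)=\sigma^2Ns+\frac{L^2s}{1+Ls}.
$$

From (A2) and $k\ge2L$ we have

$$
\sqrt N\prec n,\qquad L\le n,\qquad \kappa/n\prec N^{3/4},\qquad\sqrt{\kappa n}\prec N^{-1/4}\kappa. \tag{A4}
$$

**Lemma 2.** *Assume the conclusions of Lemma 1. Let $\|Y\|_\infty\prec1$, with $|Y_y-Z_y|\le2N^{-1/10}$ for all but at most one $y$. Suppose that a probability vector $q$ and a number $\tau$ satisfy*

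$$
h(q_y)=\sigma\sqrt N\,(Y_y-\tau)_+\quad\text{for all }y. \tag{A5}
$$

*Then:*

*(a) $\|q\|_\infty\prec1/n$ and $\#\{y:Y_y\ge\tau\}\prec n$;*

*(b) $\psi(\tau)=[1+o(1)]\,k/N$, and the $o(1)$ is $O(N^{-1/11})$ if $L\ge N^{3/5}$;*

*(c) the support of $q$ has size $[1+o(1)]NQ(t)$, and $NQ(t)\ge n/2$.*

*Proof.* Put $b_y=(Y_y-\tau)_+$, $v_y=Lq_y$ and $\ell=L/(\sigma\sqrt N)$. Equation (A5) gives

$$
b_y=\frac{v_y}{\ell}+\frac{\ell v_y}{1+v_y},\qquad\text{and hence}\qquad b_y\le kq_y\le b_y(1+v_y). \tag{A6}
$$

Choose $z$ with $q_z\le1/N$. Then $b_z\le k/N\le1+\ell/4$ for large $N$, and $b_y-b_z\le|Y_y-Y_z|\prec1$ for every $y$. If $v_y\ge1$, then

$$
b_y-b_z\ge v_y/\ell+\ell/4-1\ge\sqrt{v_y}-1 .
$$

So $v_y\prec1$ for every $y$, and (A6) gives $q_y\prec(1+k/N)/k\prec1/n$.

Shifting $s\le\ln N$ by $2N^{-1/10}$ changes $Q(s)$ by a factor $1+O(N^{-1/10}\ln N)$. Lemma 1(c) therefore gives, for all $s$,

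$$
\#\{y:Y_y>s\}=NQ(s)\big[1+O(N^{-1/11})\big]+O(N^{1/5}). \tag{A7}
$$

By continuity of $Q$, the same holds for $\#\{y:Y_y\ge s\}$. When $|s|>\max(\|Y\|_\infty,\ln N)$, the count is $0$ or $N$ and differs from $NQ(s)$ by only $NQ(|s|)$. Integrating, with $\psi_j(s)=\mathbb E(V-s)_+^j$, we obtain

$$
\sum_yb_y^j=N\psi_j(\tau)\big[1+O(N^{-1/11})\big]+O(N^{1/4}). \tag{A8}
$$

This holds for $j=1$, and also for $j=2,3$ when $\tau\ge0$.

By (A6), $\sum_y b_y\le k$, so $N\psi(\tau)\le2k$. We have $Q(\tau)\le C(1+\tau_+)\psi(\tau)$ for an absolute constant $C$, and $\tau_+\le\|Y\|_\infty\prec1$. Now (A7) gives $\#\{Y_y\ge\tau\}\prec k$. The count is also at most $N$, which proves (a).

If $L\ge N^{3/5}$, then $v_y\prec L/n\prec N^{-1/10}$, and (b) follows from (A6) and (A8).

If $L<N^{3/5}$, then $k\prec N^{7/10}$, so $N\psi(\tau)\le2k$ forces $\tau\to\infty$. The arithmetic–geometric mean inequality gives $b_y\ge2v_y/\sqrt{1+v_y}$. Thus $v_y\le b_y$ when $v_y\le1$, and $v_y\le b_y^2$ when $v_y\ge1$. Summing (A6),

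$$
\sum_yb_y\le k\le\sum_y(b_y+b_y^2+b_y^3).
$$

Since $\psi_2(\tau)+\psi_3(\tau)=o(\psi(\tau))$ as $\tau\to\infty$, (b) again follows from (A8).

Finally, $\psi$ is log-concave and $\psi'=-Q$, so

$$
0\le \frac{d\ln Q}{d\ln\psi}=\frac{\psi\psi''}{(\psi')^2}\le1 .
$$

Hence (b) implies $Q(\tau)\sim Q(t)$. We have $Q(t)\ge\psi(t)$ for $t\ge0$ and $Q(t)\ge1/2$ otherwise, so $NQ(t)\ge n/2$. The support of $q$ is $\{Y_y>\tau\}$, and (A7) proves (c). ∎

### 4. Interactions between percepts

For $q\ge0$, let $a=Aq$, and let $\bar a$ be $a$ with each coordinate clipped to $[-N^{-1/8},N^{-1/8}]$. Define

$$
\theta=\frac1{1+Lq+\bar a}-\frac1{1+Lq},\qquad\rho=\frac1{1+Lq+\bar a}-1+\bar a,
$$

$$
E(q)=L\theta-Gq+A^{\mathsf T}\rho=L\theta+\sigma^2Nq+A^{\mathsf T}(\rho-a). \tag{A9}
$$

Let $\bar E$ be $E$ with each coordinate clipped to $[-\sigma N^{2/5},\sigma N^{2/5}]$, and set

$$
F(q)=A^{\mathsf T}\mathbf 1-h(q)+\bar E(q).
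$$

Direct substitution shows that

$$
g(q)=L\mathbf 1+F(q)\quad\text{whenever neither clipping is active at }q. \tag{A10}
$$

Every equilibrium of $F$ satisfies (A5), with $Y=Z+\bar E(q)/(\sigma\sqrt N)$ and $\sigma\sqrt N\tau=\max_yF_y(q)$. The maximum is attained exactly on $\{Y_y\ge\tau\}$. Since $\|Y-Z\|_\infty\le N^{-1/10}$, Lemma 2 applies. It remains to show that the clipping is inactive.

**Lemma 3.** *Assume the conclusions of Lemma 1. Let $q,q'$ be probability vectors with entries $\prec1/n$, both supported in a set $T$ with $|T|\prec n$. Then*

$$
\|(E(q)-E(q'))_T\|\prec N^{-1/8}\kappa\,\|q-q'\|. \tag{A11}
$$

*If in addition $q$ is an equilibrium of $F$, and $q'$ is an equilibrium of some field $F'$, then*

$$
\|q-q'\|\prec\|F(q')-F'(q')\|/\kappa. \tag{A12}
$$

*Proof.* Put $\delta=q-q'$, and let $\Delta$ denote the difference between values at $q$ and $q'$. Differentiating $\theta_x$ and $\rho_x$ with respect to $\bar a_x$ and $Lq_x$ gives

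$$
\begin{aligned}
|\Delta\theta_x|&\le C\big(|\Delta a_x|+N^{-1/8}L|\delta_x|\big),\\
|\Delta\rho_x|&\le C\big(|\Delta a_x|+L|\delta_x|\big),\\
|\Delta\rho_x|&\le CN^{-1/8}|\Delta a_x|\qquad\text{if }q_x=q'_x=0.
\end{aligned} \tag{A13}
$$

Split $A^{\mathsf T}\Delta\rho$ into the contributions of rows inside and outside $T$. The left side of (A11) is then at most a constant times

$$
\Big[L\|A_{TT}\|+N^{-1/8}L^2+\|G_{TT}\|+\|A_{TT}\|^2+N^{-1/8}\|A\|^2\Big]\|\delta\|.
$$

By Lemma 1(b), the bracket is $\prec\sqrt{\kappa n}+N^{-1/8}\kappa$. Now (A4) gives (A11).

For $s$ between $q_y$ and $q_y'$ we have $Ls\prec1$, so $h'(s)\ge\kappa/(1+Ls)^2\ge N^{-o(1)}\kappa$. Clipping does not increase coordinate differences, so (A11) yields

$$
\langle F(q')-F(q),\delta\rangle\ge N^{-o(1)}\kappa\|\delta\|^2.
$$

The equilibrium conditions give $\langle F(q),\delta\rangle\ge0\ge\langle F'(q'),\delta\rangle$. The left side above is therefore at most $\langle F(q')-F'(q'),\delta\rangle$, and (A12) follows by Cauchy–Schwarz. ∎

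Taking $F'=F$ shows that $F$ has just one equilibrium.

**Lemma 4.** *For each $\beta$, it is overwhelmingly likely that the equilibrium $q$ of $F$ satisfies*

$$
\|Aq\|_\infty\prec N^{-1/4},\qquad\|E(q)\|_\infty\prec N^{3/8}. \tag{A14}
$$

*Proof.* Fix $y$, and let $A'$ be $A$ with row and column $y$ set to zero. Build $F'$ from $A'$ as $F$ was built from $A$, with the same $\sigma$ and $L$. Let $q'$ be the lexicographically first equilibrium of $F'$. It is independent of row and column $y$ of $A$.

Outside column $y$, the column sums of $A$ and $A'$ differ by $\prec1$. On the event of Lemma 1, Lemma 2 therefore applies to $q'$ as well as to $q$. In particular, $\|q'\|_\infty\prec1/n$ and $\|q'\|\prec n^{-1/2}$. In the rest of this proof, $a,\theta,\rho$ and their primed versions are all evaluated at $q'$, using $A$ and $A'$ respectively.

*Step 1: $q$ is close to $q'$.* For $x\ne y$ we have $|a_x-a_x'|=|A_{xy}|q_y'\prec1/n$, while $|a_y-a_y'|=|a_y|\prec1$. Thus $\|a-a'\|\prec1$, and likewise $\|\rho-\rho'\|\prec1$. For $z\ne y$, the second form of (A9) gives

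$$
E_z(q')-E'_z(q')=L(\theta_z-\theta_z')+\big[A'^{\mathsf T}(\rho-\rho'-a+a')\big]_z+A_{yz}(\rho_y-a_y).
$$

As vectors indexed by $z\ne y$, all three terms have norm $\prec\sqrt N$. For the first, use $L\le n$. For the second, use $\|A'\|\le\|A\|$. For the third, use that $\rho_y$ is bounded.

The column sums contribute a further $\prec\sqrt N$ to $\|F(q')-F'(q')\|$, by Lemma 1(a). In coordinate $y$, the clipped terms contribute at most $2\sigma N^{2/5}$. So (A12) gives

$$
\|q-q'\|\prec\sqrt N/\kappa\prec1/n. \tag{A15}
$$

*Step 2: the bounds hold in coordinate $y$ at $q'$.* Apply Hoeffding's inequality conditionally on $A'$. It is overwhelmingly likely that

$$
|a_y|\prec\|q'\|,\qquad\Big|\sum_{x\ne y}A_{xy}(\rho_x'-a_x')\Big|\prec\|\rho'-a'\|.
$$

Intersect this event with that of Lemma 1. Then $|a_y|\prec n^{-1/2}$, and

$$
\|\rho'-a'\|\le C(\|A'\|+L)\|q'\|\prec\sqrt{\kappa/n}\prec N^{3/8}.
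$$

Substituting $a_x=a_x'+A_{xy}q_y'$ in (A9),

$$
E_y(q')=L\theta_y-G_{yy}q_y'+\sum_{x\ne y}A_{xy}(\rho_x'-a_x')+\sum_{x\ne y}A_{xy}(\rho_x-\rho_x').
$$

We bound the four terms in absolute value. The first is at most $CL|a_y|\prec\sqrt{\kappa/n}\prec N^{3/8}$. The second is $\prec\sqrt N/n\prec1$. The third is $\prec N^{3/8}$, as just shown. For the fourth, the derivative bounds behind (A13) give $|\rho_x-\rho'_x|\prec1/n$ on the support of $q'$, and $|\rho_x-\rho'_x|\prec N^{-1/8}/n$ off it. That sum is therefore $\prec1+N^{7/8}/n\prec N^{3/8}$.

*Step 3: transfer to $q$.* Let $T$ consist of $y$ and the supports of $q$ and $q'$. By (A11) and (A15),

$$
|E_y(q)-E_y(q')|\prec N^{3/8}.
$$

Also $|(Aq)_y-a_y|\le\|A_{TT}\|\,\|q-q'\|\prec n^{-1/2}$, and $n^{-1/2}\prec N^{-1/4}$. A union bound over $y$ finishes the proof. ∎

The bounds (A14) lie below both clipping levels. By (A10), the equilibrium $q$ of $F$ maximizes (A1).

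It is the only maximizer. Any other maximizer $\tilde q$ has the same $u$, by strict concavity of the logarithm, and hence the same $g$. So $\delta=q-\tilde q$ is supported in $\{Y_y\ge\tau\}$, which has size $\prec n$, and $L\delta+A\delta=0$. But Lemma 1(b) and (A4) give

$$
\|L\delta+A\delta\|^2=\kappa\|\delta\|^2+2L\,\delta^{\mathsf T}A\delta+\delta^{\mathsf T}G\delta\ge\tfrac12\kappa\|\delta\|^2 ,
$$

so $\delta=0$.

These conclusions hold for all $\beta$ in the present range at once. The range is an interval, since $L$ increases with $\beta$. Apply Lemmas 1 and 4 on a grid of spacing $N^{-20}$. Because $|\partial_\beta e^{-\beta d}|\le1/\beta_0$ and $m\ge1/N$, the quantities $L$, $\sigma$, $A_{xy}$, $G_{xy}$, $Z_y$, $E_y(q)$ and $F_y(q)$ are $O(N^5)$-Lipschitz in $\beta$, uniformly over probability vectors $q$. The conclusions of Lemma 1 thus persist between grid points, and with them Lemmas 2 and 3. By (A12), the equilibrium at any $\beta$ is within $N^{-10}$ of the equilibrium at the nearest grid point. So (A14) persists as well.

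### 5. The complete repertoire, and proof of Result 1

Now let $L\ge N^{7/8}$. By (A2), this occurs for admissible $\beta$ and large $N$ only if $d_{\min}>0$. Put $B=A/L$. With high probability, for all such $\beta$,

$$
\|B\|+\|B\mathbf 1\|_\infty+\|B^{\mathsf T}\mathbf 1\|_\infty\prec N^{-3/8}.
$$

Indeed, the off-diagonal entries of $B$ are $(e^{-\beta d(x,y)}-m)/(1-m)$, which are uniformly Lipschitz in $\beta$. For $\beta\le3\ln N/d_{\min}$ we can use Lemma 1 on a grid. For larger $\beta$, every entry is at most $2N^{-3}$ in absolute value.

We construct the optimum explicitly. Let $\zeta=(\mathrm{Id}+B^{\mathsf T})^{-1}\mathbf 1$, and let $\bar\zeta$ be the mean of its entries. From

$$
\zeta-\mathbf 1=-B^{\mathsf T}\zeta=-B^{\mathsf T}\mathbf 1-B^{\mathsf T}(\zeta-\mathbf 1)
$$

we get first $\|\zeta-\mathbf 1\|\prec N^{1/8}$ and then $\|\zeta-\mathbf 1\|_\infty\prec N^{-1/4}$. Define

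$$
u=\frac{\bar\zeta+L/N}{\zeta},\qquad w=\frac NL(u-\mathbf 1),\qquad q=\frac1N(\mathrm{Id}+B)^{-1}w .
$$

Then $\sum_yq_y=\langle\zeta,w\rangle/N=1$ and $Wq=u$. The vector $g=L(\mathrm{Id}+B^{\mathsf T})(1/u)$ is constant.

To check positivity, put $r=w-\mathbf 1-B\mathbf 1$. Since $w=1/\zeta+(N/L)(\bar\zeta-\zeta)/\zeta$ and $N/L\le N^{1/8}$, we have $\|r\|_\infty\prec N^{-1/8}$ and $\|r\|\prec N^{1/4}$. Therefore

$$
\|Nq-\mathbf 1\|_\infty=\|(\mathrm{Id}+B)^{-1}r\|_\infty\le\|r\|_\infty+2\|B\|\|r\|\prec N^{-1/8}.
$$

So $q$ is positive and optimal, with entropy $\ln N-o(1)$. It is the only optimum, because $\mathrm{Id}+B$ is invertible.

In this range $k/N\to\infty$. This follows from (A2) when $\beta\le3\ln N/d_{\min}$, and from $k\ge2L$ otherwise. Hence $Q(t)\to1$, and Result 1 holds for $L\ge N^{7/8}$.

For $L\le N^{7/8}$, uniqueness and Eq. (4) follow from Sec. 4 and Lemma 2(c). Lemma 2 also gives

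$$
K=nN^{o(1)},\qquad\|q\|_\infty\prec1/K, \tag{A16}
$$

which implies the entropy bound. If moreover $L\ge N^{3/4+\epsilon}$, then $\psi(\tau)\sim k/N\ge N^{2\epsilon-o(1)}$. Since $\psi(\tau)\le1+(-\tau)_+$, we get $\tau\le-N^{\epsilon}<\min_yY_y$, and so $K=N$. ∎

### 6. Proofs of Results 2–4

Let $D_N(\beta)$ be the distortion of the optimal codebook at tradeoff $\beta$. For admissible $\beta$ with $L\le N^{7/8}$, Lemma 2(a) and (A14) give $1-N^{-1/8}\le u_x\prec1$ and $N^{-1}\sum_xu_x\le1+2N^{-1/8}$. By (A1) and Jensen's inequality,

$$
c_N(\beta)=-\ln m(\beta)+O(N^{-1/8}). \tag{A17}
$$

By convex duality, a codebook optimal at a distortion $D>0$ is optimal at some tradeoff $\beta^*\ge0$, and its distortion equals $D$ if $\beta^*>0$. Optimal distortions are nonincreasing in $\beta$. So, for positive $\beta_1,\beta_2$,

$$
\begin{aligned}
D_N(\beta_1)>D&\ \Longrightarrow\ \beta^*\ge\beta_1,\\
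D_N(\beta_1)>D>D_N(\beta_2)&\ \Longrightarrow\ \beta_1\le\beta^*\le\beta_2 .
\end{aligned} \tag{A18}
$$

Result 1 holds simultaneously in $\beta$, so it can be applied at the random value $\beta^*$.

*Proof of Result 2.* The function $c_N$ is concave, with supergradient $D_N(\beta)$. By (A17), $D_N(\beta)\to-m'(\beta)/m(\beta)$ at each fixed $\beta>0$. This limit decreases strictly and continuously from $\bar d$ to $d_{\min}$, so (A18) gives $\beta^*\to\beta_D$. Uniformly near $\beta_D$ we have $k\sim\sigma\sqrt N$. Equation (5) and the continuity of $\sigma$ give Eq. (6). ∎

*Proof of Result 3.* If $\gamma>3/4$, then $L\ge e^{\beta d_{\min}}-1$, and Result 1 gives $K=N$. Otherwise (A2) gives $L=N^{\gamma+o(1)}$ and $n=N^{f(\gamma)+o(1)}$, and (a) follows from (A16).

For (b), put $\xi_{xy}=d(x,y)-d_{\min}\ge0$ for $x\ne y$. Then $D_N-d_{\min}=P_+-P_-$, where

$$
P_+=\frac1N\sum_{x\ne y}\frac{\xi_{xy}W_{xy}q_y}{u_x},\qquad P_-=\frac{d_{\min}(1+L)}N\sum_x\frac{q_x}{u_x}=N^{\gamma-1+o(1)}. \tag{A19}
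$$

Thus $D_N\ge d_{\min}-o(1)$. On the other hand, (A2) and (A17) give $I+\beta D_N=\beta d_{\min}+o(\ln N)$. Since $I\ge0$, both claims follow.

In (c), the hypothesis gives $k/N\sim\sqrt{2\ln N}$. As $L\le k/2$, we have $\beta\le3\ln N/d_{\min}$, and then $L=N^{3/4+o(1)}$. Use Lemma 2(b) and the identity $\psi(\tau)=-\tau+\psi(-\tau)$. They give first $-\tau\sim\sqrt{2\ln N}$, and then

$$
\tau=-k/N+O(N^{-1/12}).
$$

The unused percepts are those with $Y_y\le\tau$. Their number therefore lies between the two counts $\#\{y:Z_y<-k/N\pm N^{-1/13}\}$. Both counts are binomial, and by (A3) both means tend to $\mu$. Both converge to the Poisson law of mean $\mu$, and hence so does $N-K$. ∎

*Proof of Result 4.* Take $\beta=\gamma\ln N/d_{\min}$ with $0<\gamma<7/8$, and put $\Gamma=d_2-d_{\min}$. In (A19) we have $W_{xy}/u_x=e^{-\beta\xi_{xy}}N^{o(1)}$.

Almost surely every nonzero $\xi_{xy}$ is at least $\Gamma$, so $\xi_{xy}e^{-\beta\xi_{xy}}\le e^{-(\beta-1)\Gamma}$. In the other direction, for each $\eta>0$ there is an $\eta'>0$ with $\Pr(\eta'\le\xi_{xy}\le\Gamma+\eta)>0$. With high probability, every column contains a fixed positive fraction of such entries. Since $\sum_yq_y=1$,

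$$
e^{-\beta(\Gamma+\eta)}\prec P_+\prec e^{-\beta\Gamma}.
$$

As $\eta$ is arbitrary,

$$
\frac{\ln(P_+/P_-)}{\ln N}\longrightarrow1-\frac{\gamma\,d_2}{d_{\min}}.
$$

With high probability, then, $D_N(\beta)>d_{\min}$ if $\gamma<d_{\min}/d_2$, and $D_N(\beta)<d_{\min}$ if $\gamma>d_{\min}/d_2$.

If $d_{\min}/d_2\le3/4$, then (A18) gives $\beta^*d_{\min}/\ln N\to d_{\min}/d_2$, and (A16) gives Eq. (8). If $d_{\min}/d_2>3/4$, choose $\gamma$ strictly between $3/4$ and $\min(d_{\min}/d_2,7/8)$. Then $\beta^*\ge\gamma\ln N/d_{\min}$, and Result 1 gives $K=N$. For fixed $D\in(0,d_{\min})$, the same conclusion follows from (A18) and Result 3(b) with $\gamma=4/5$. ∎

We also verify the remark in the Discussion. Fix $\beta$. For any $q$, the codebook $q_yW_{xy}/u_x$ has cost at most $-\ln m-N^{-1}\sum_x\ln u_x$. For uniform $q$, Lemma 1(a) gives $|u_x-1|\prec N^{-1/2}$. For every $q$,

$$
\frac1N\sum_x\ln u_x\le\frac1N\sum_x(u_x-1)\le\frac{L+\|A^{\mathsf T}\mathbf 1\|_\infty}N\prec N^{-1/2}.
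$$

So the uniform choice is within $N^{-1/2+o(1)}$ of optimal.

### 7. Proof of Result 5

Primes now refer to the enlarged environment, and we write $\epsilon=\epsilon_N$. At fixed $\beta$ we have $t^2\sim\ln N$ and $\psi(t')/\psi(t)\sim(1+\epsilon)^{-1/2}$. Since $|(\ln\psi)'(x)|\ge x$ for $x>0$, these facts and Lemma 2(b) give

$$
t(\tau-t)\to0,\qquad t(\tau'-t')\to0,\qquad t(t'-t)=O(\epsilon)+o(1).
$$

Recall that $\|Y-Z\|_\infty\le N^{-1/10}$. By Lemma 1(c), the old repertoire differs from $\{y:Z_y>t\}$ in $o(K)$ elements. Likewise the new one differs from $\{y:Z'_y>t'\}$ in $o(K')=o(K)$ elements.

For an old percept $y$,

$$
Z_y'=\frac{Z_y+\sqrt\epsilon\,V_y}{\sqrt{1+\epsilon}},
$$

where $V_y$ is the standardized sum over the new rows and is independent of $Z_y$. The pairs $(Z_y,Z'_y)$ are i.i.d., and $N\Pr(Z_y>t)\to\infty$. By Chebyshev's inequality, the surviving fraction differs by $o(1)$ from $\Pr(Z_y'>t'\mid Z_y>t)$. To evaluate this probability, write

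$$
t(Z_y'-t')=\frac{t(Z_y-t)+t\sqrt\epsilon\,V_y}{\sqrt{1+\epsilon}}-t^2\Big(1-\frac1{\sqrt{1+\epsilon}}\Big)-t(t'-t).
$$

By (A3), conditionally on $Z_y>t$, the excess $t(Z_y-t)$ converges in distribution to a unit exponential $U$.

If $s=\infty$, the middle term has order $\epsilon t^2\to\infty$ and dominates the others. The conditional probability then tends to zero.

If $s<\infty$, the right side converges in distribution to $U+\sqrt s\,V-s/2$, with $V$ standard normal and independent of $U$. For $s>0$ this uses the central limit theorem for $V_y$, and for $s=0$ only that $V_y$ has variance one. The limiting fraction is

$$
\Pr\big(U>s/2-\sqrt s\,V\big)=\mathbb E\min\big(1,e^{\sqrt sV-s/2}\big)=2Q(\sqrt s/2).\qquad∎
$$
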